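# A Short Proof that Convergence in Constraint Acquisition is coNP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint acquisition process has converged when exactly one concept is consistent with the examples. Bessiere, Koriche, Lazaar and O'Sullivan proved that deciding convergence is coNP-complete. We give a shorter proof, in which the version space can be written down explicitly. Given a connected graph, we build one example for each pair of vertices. The consistent concepts are then the independent sets of the graph, with or without its proper 3-colorings. The proof keeps the fixed five-value domain and the complete bias of the original, and it lowers the maximum arity from four to two.

## 1 Introduction

Constraint acquisition builds a constraint network from assignments that a user has labeled as solutions or non-solutions. A basic question for the learner is when to stop. Several networks may agree with the examples and still have the same solutions, in which case further examples are of no use. Recognizing this situation is the *convergence problem*.

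The central complexity result of Bessiere, Koriche, Lazaar and O'Sullivan [1, Theorem 2] is that this problem is coNP-complete. Their reduction from 3-coloring uses two binary relations and a specially designed quaternary relation. A case analysis then shows that any assignment separating a consistent network from the most specific one is a proper coloring.

In this paper we prove the theorem without the quaternary relation and without the case analysis. We use one binary relation that expresses independence on the values $0,1$ and proper coloring on three other values. Examples over $\{0,1\}$ determine exactly where this relation must be posted. The only constraints they leave undecided are unary, and these matter only if the graph has a coloring. The sole external result we need is the NP-completeness of graph 3-colorability [4].

Section 2 recalls the definitions. Section 3 gives the proof and compares it with the original. Section 4 discusses related work, and Section 5 concludes.

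## 2 Background

We follow the framework of [1].

### 2.1 Networks, Languages and Biases

A *vocabulary* $\langle X,D\rangle$ consists of variables $X=\{x_1,\dots,x_n\}$ and a finite domain $D\subset\mathbb Z$. An *assignment* is a vector in $D^n$.

**Definition 1 (Constraint Network).** A *constraint* consists of a tuple of variables, called its *scope*, and a relation over $D$ of the same arity. It *accepts* an assignment whose values on the scope form a tuple of the relation, and it *rejects* all others. A *network* $C$ is a set of constraints. We write $sol(C)$ for the set of assignments accepted by all of them.

As usual, we assume that a constraint can be checked on an assignment in polynomial time.

**Definition 2 (Language and Bias).** A *language* $\Gamma$ is a finite set of relations. The *complete bias* $\mathbf B_\Gamma$ consists of all constraints on $X$ whose relation is in $\Gamma$. A *bias* is a set $\mathbf B\subseteq\mathbf B_\Gamma$.

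We take the variables of a scope to be distinct. Remark 1 covers repeated variables. For a symmetric binary relation we identify the scopes $(x_i,x_j)$ and $(x_j,x_i)$, since the two constraints accept the same assignments.

### 2.2 Version Spaces

An *example* is an assignment labeled *positive* or *negative*, and a *training set* $E$ is a set of examples. A network $C\subseteq\mathbf B$ is *consistent* with $E$ if $sol(C)$ contains every positive example and no negative one. We identify a concept with its set of solutions.

**Definition 3 (Convergence Problem).** The *version space* is

$$\mathbf{C_B}(E)=\{\,sol(C)\mid C\subseteq\mathbf B\text{ is consistent with }E\,\}.$$

It has *collapsed* if it is empty, and *converged* if it has exactly one element. The *convergence problem* takes $\mathbf B$ and $E$ as input and asks whether the version space has converged. If it has, a network representing its element is also required.

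## 3 Complexity of Convergence

### 3.1 The Theorem

Let $D=\{0,1,2,3,4\}$. Call $0,1$ the *bits* and $2,3,4$ the *colors*. Our language consists of a unary relation and a symmetric binary relation:

$$u=\{0,1\},\qquad r=\{(0,0),(0,1),(1,0)\}\cup\{(a,b)\mid a,b\text{ are distinct colors}\}.$$

We write $r_{ij}$ for the constraint with relation $r$ on $x_i$ and $x_j$.

**Theorem 1.** *Deciding convergence is coNP-complete. It remains so for the fixed domain $D$, the fixed language $\Gamma=\{u,r\}$ and the complete bias $\mathbf B=\mathbf B_\Gamma$.*

*Proof. Membership.* Given any $\mathbf B$ and $E$, let $S$ be the set of constraints of $\mathbf B$ that accept all positive examples. Every consistent network is a subset of $S$. So if one exists, then $S$ also rejects all negative examples and is itself consistent. Testing $S$ therefore detects collapse in polynomial time, and $S$ can be returned in case of convergence. If there is no collapse, non-convergence is certified by two consistent networks and an assignment that solves exactly one of them. Hence the problem is in coNP.

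*Hardness.* We reduce from non-3-colorability. Let $G$ be a simple graph on $\{1,\dots,n\}$. We may assume that $G$ is connected: an edge added between two components does not affect 3-colorability, because the colors of one component can be permuted.

For each pair $i<j$, the training set $E$ contains the assignment $e_{ij}$ that has $1$ in positions $i,j$ and $0$ elsewhere. It is labeled negative if $\{i,j\}$ is an edge of $G$, and positive otherwise. Both $E$ and $\mathbf B=\mathbf B_\Gamma$ can be built in polynomial time.

The only constraint of $\mathbf B$ that rejects $e_{ij}$ is $r_{ij}$. Thus a network is consistent with $E$ if and only if it consists of

$$C_G=\{\,r_{ij}\mid \{i,j\}\text{ is an edge of }G\,\}$$

together with an arbitrary, possibly empty, set of unary constraints.

Since $r$ never pairs a bit with a color and $G$ is connected, a solution of $C_G$ uses only bits or only colors. Hence $sol(C_G)$ is the disjoint union of the set $I$ of indicator vectors of independent sets of $G$ and the set $K$ of proper colorings of $G$ with colors $2,3,4$. Each unary constraint accepts all of $I$ and rejects all of $K$. Therefore

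$$\mathbf{C_B}(E)=\{\,I\cup K,\ I\,\}.$$

This set has exactly one element if and only if $K=\varnothing$, that is, if and only if $G$ is not 3-colorable. □

**Example 1.** If $G$ is a triangle, $E$ consists of the negative examples $110$, $101$ and $011$. Here $I=\{000,100,010,001\}$ and $K$ contains the six permutations of $234$, so two concepts remain. If $G$ is the complete graph on four vertices, there are $2^4$ consistent networks, one for each set of unary constraints. All have the same five solutions, so the version space has converged. ♢

**Remark 1.** If scopes may repeat a variable, the complete bias also contains the constraints $r_{ii}$. In that case, add the $n$ unit vectors to $E$ as positive examples. The $i$th unit vector is rejected by $r_{ii}$ and by no other constraint. The consistent networks are therefore exactly the same as in the proof.

### 3.2 Discussion

From [1] we keep the choice of 3-coloring, the five-value domain, and the idea of labeling an example with two nonzero positions according to adjacency.

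The difference lies in what the examples determine. In [1], the two nonzero positions carry a color, and the example for an edge leaves a choice between two binary constraints. A quaternary constraint must then be forced on every quadruple of variables, by further examples, to keep partial colorings from separating these choices. The correctness argument takes a separating assignment and rules out four cases: it contains a $1$; it has at least $n-1$ zeros; it has exactly $n-2$ zeros; or it has a zero and at least three colored positions.

In our reduction each example decides exactly one constraint, so no choice remains on the edges. The edge constraints themselves exclude partial colorings.

| | Proof in [1] | Theorem 1 |
|---|---|---|
| Domain size | 5 | 5 |
| Bias | complete | complete |
| Arities of the relations | 2, 2, 4 | 1, 2 |
| Constraints in the bias | $\Theta(n^4)$ | $n+\binom n2$ |
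| Examples | $\Theta(n^4)$ | $\binom n2$ |

The explicit form of the version space also gives a stronger statement. Convergence is coNP-hard even under the promise that the version space has one or two elements, and even if two networks that together represent all its elements are supplied.

## 4 Related Work

The closest work is [1], to which the theorem is due. We know of no other published proof of it.

In [2], Böhler, Hemaspaandra, Reith and Vollmer classify the complexity of equivalence for Boolean constraint networks. Several of their hardness proofs compare a network with a second one that admits only its trivial solutions. Our concepts $I\cup K$ and $I$ follow the same pattern. Hardness of equivalence does not by itself give hardness of convergence, because polynomially many examples must also eliminate every other concept. The bit part of $r$ serves this purpose.

In [5], Goldman and Kearns study teaching sets, which are the training sets that leave a single consistent concept. Using an example that violates just one conjunct, in order to decide whether that conjunct belongs to the target, is a standard device in this literature.

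The ingredients of $r$ are familiar from graph homomorphisms [3, 6]. Independent sets correspond to homomorphisms to an edge with a loop at one end, and 3-colorings correspond to homomorphisms to a triangle. The relation $r$ is the disjoint union of these two graphs, and a connected graph must map into one of them.

## 5 Conclusion

We have shown that the coNP-hardness of convergence follows from two observations. Examples with two ones determine the binary constraints of a network, and a connected network over $r$ cannot mix bits with colors. The resulting proof establishes the theorem of [1] in full and shows that it already holds for a fixed language of arity two.
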